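\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\E{\mathrm{E}}
\def\tr{\mathrm{tr}}
\def\bx{{\bm x}}
\def\tbx{\tilde{\bm x}}
\def\bz{{\bm z}}
\def\bv{{\bm v}}
\def\bpsi{{\bm\psi}}
\def\bbeta{{\bm\beta}}
\def\cT{\mathcal{T}}

\title{\bf Scalar Critical Values for Supremum Tests on Curves:\\ A Gaussian Inequality and Change-plane Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supremum tests for subgroups and change points in functional data lead to the law of $\sup_t\sum_l\mu_lG_l(t)^2$. Here the $G_l$ are independent copies of the Gaussian process $G$ that arises for a scalar response, and the weights $\mu_l\ge0$, with $\sum_l\mu_l=1$, describe the unknown dependence along a curve.
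We prove that for every centered Gaussian process with unit variances and every choice of weights,
$P\{\sup_t\sum_l\mu_lG_l(t)^2>x\}\le P\{\sup_tG(t)^2>x\}$
whenever the right side is at most $0.105$.
Scalar critical values for standardized suprema are therefore valid for curves at the 1\%, 5\% and 10\% levels.
The result extends the Sz\'ekely--Bakirov inequality from one quadratic form to a supremum of quadratic forms, and follows from a sharp inequality whose extremal process is a single Gaussian variable.
For processes with unequal variances we prove the same comparison below an absolute, but very small, level.
As an application, we test for a change plane in functional response quantile regression with errors independent of the covariates.
Under regularity conditions, a wild bootstrap that gives each curve a single sign is inconsistent in general for the supremum score statistic.
Nevertheless, its worst-case asymptotic size over all grids and all within-curve dependence equals the nominal level, for every level up to $0.105$.
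\end{abstract}

\section{Introduction}

Testing for heterogeneity is harder with functional responses than with scalar ones, because the null distribution of a test usually depends on how the errors are correlated along a curve. That correlation is an infinite-dimensional nuisance parameter. In change-point analysis, for instance, the limit of a fully functional statistic involves every eigenvalue of a covariance operator, and these are estimated before a critical value is simulated (Aue et al., 2018). For a scalar response, a table suffices (Andrews, 1993).

The same issue arises in subgroup analysis. Guan et al.\ (2025) introduced the change-plane model
\begin{equation}\label{model}
Q_{y_i(s)}(\tau\mid\bx_i,\bz_i)=\bx_i^T\bbeta(s)+\tbx_i^T{\bm\theta}(s)\,I(\bz_i^T\bpsi\ge0)
\end{equation}
for the $\tau$-th conditional quantile of a curve $y_i$, where $\tbx_i\in\mathbb R^d$ is a subvector of $\bx_i\in\mathbb R^p$ and $\bz_i$ collects the grouping variables. There are no subgroups when ${\bm\theta}\equiv0$, and $\bpsi$ is then unidentified. The classical remedy is to maximize a standardized statistic over $\bpsi$ (Davies, 1987; Hansen, 1996; Fan et al., 2017; Huang et al., 2021). Guan et al.\ (2025), following Liu et al.\ (2024), average over $\bpsi$ instead.

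Our question comes from the way they compute critical values. They adapt the wild bootstrap of Feng et al.\ (2011), multiplying the \emph{absolute} residual curve of each subject by one random weight. A resampled error then has the same sign along the whole curve. Since quantile scores depend only on signs, the procedure treats each curve as if it were one number. Can the dependence along a curve be ignored in this way, even for a supremum test?

When there is no supremum, a related question has a classical answer. Let $Q_\mu=\sum_l\mu_lZ_l^2$, where the $Z_l$ are independent standard normal variables, $\mu_l\ge0$ and $\sum_l\mu_l\le1$. Sz\'ekely and Bakirov (2003) proved that
\begin{equation}\label{SB}
P(Q_\mu>x)\le P(Z_1^2>x)\qquad\text{whenever }P(Z_1^2>x)\le0.215 .
\end{equation}
This is the inequality that calibrates the distance covariance test (Sz\'ekely et al., 2007). Further comparisons between single quadratic forms are due to Bock et al.\ (1987), Bakirov (1995), Roosta-Khorasani and Sz\'ekely (2015) and Hallman (2024). Their arguments use the explicit structure of gamma convolutions, which a supremum does not have. For suprema, the available tools are tail asymptotics for particular classes of processes (Piterbarg, 1994), Euler characteristic formulas for smooth fields (Taylor, 2006), and comparison inequalities of Chevet--Gordon type (Gordon, 1985). To our knowledge, none of them gives an exact comparison with the scalar supremum at a fixed level.

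This paper makes three contributions. First, we extend (\ref{SB}) to the supremum of an arbitrary Gaussian process with unit variances, at all levels up to $0.105$. No smoothness, stationarity or bound on the size of the index set is required. The extension follows from a sharp inequality that reduces the problem to a single quadratic form. Second, we show that some absolute level works for all Gaussian processes, whatever their variances. Third, we apply the first result to the supremum score test in model (\ref{model}) with errors independent of the covariates. The one-sign bootstrap estimates the scalar critical value. At levels up to $0.105$, this is the smallest critical value that is asymptotically valid for every within-curve dependence.

Section~\ref{sec2} states the Gaussian inequalities, Section~\ref{sec3} treats subgroup testing, and Section~\ref{sec4} concludes. The proofs are in the appendices.

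\section{Gaussian comparison inequalities}\label{sec2}

Let $\{G(t):t\in\cT\}$ be a centered Gaussian process on a nonempty countable set. This covers separable processes. Let $G_1,G_2,\ldots$ be independent copies of $G$. For $\mu_l\ge0$ with $\sum_l\mu_l\le1$, define
$$
M_\mu=\sup_{t\in\cT}\sum_l\mu_lG_l(t)^2 .
$$
We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail function.

\subsection{Standardized processes}

\begin{theorem}\label{th1}
Suppose that $\E G(t)^2=1$ for all $t$. Let $\zeta\ge5/4$ and $w>0$.
\begin{enumerate}[(a)]
\item If $P\{\sup_tG(t)>w\}\le\bar\Phi(\zeta)$, then $P(M_\mu>w^2)\le P(Q_\mu>\zeta^2)$.
\item If $P\{\sup_t|G(t)|>w\}\le\bar\Phi(\zeta)$, then $P(M_\mu>w^2)\le\frac12P(Q_\mu>\zeta^2)\le\bar\Phi(\zeta)$.
\end{enumerate}
In particular, since $\bar\Phi(5/4)=0.1056\ldots$,
\begin{equation}\label{main}
P(M_\mu>x)\le P\Big\{\sup_tG(t)^2>x\Big\}
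\end{equation}
whenever the right side is at most $0.105$.
\end{theorem}

\begin{remark}
Part (a) is an equality for every $\mu$ when $\cT$ is a single point and $w=\zeta$. It thus solves an extremal problem. Among all standardized processes and thresholds with a given scalar exceedance probability $\bar\Phi(\zeta)$, one Gaussian variable gives the largest exceedance probability for $M_\mu$. Inequality (\ref{main}) is an equality for every $G$ when $\mu=(1,0,\ldots)$.
\end{remark}

\begin{remark}\label{rem2}
A restriction on the level is necessary. Take a single point, $\mu=(1/2,1/2)$ and $x=1.504\ldots$, the upper $0.22$ quantile of $Z_1^2$. Then the left side of (\ref{main}) is $e^{-x}>0.222$. The largest admissible level in (\ref{main}) therefore lies between $0.105$ and $0.22$.
\end{remark}

When $\sup_t|G(t)|$ is finite almost surely, let $c_\alpha=\inf\{x:P(\sup_tG(t)^2>x)\le\alpha\}$ denote the scalar critical value.

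\begin{corollary}\label{cor}
Let $G$ have unit variances, covariance function $R$ and an almost surely finite supremum. Let $\{X(t)\}$ be a centered Gaussian process with values in a separable Hilbert space and covariance $R(t,t')\Sigma$, where $0<\tr\,\Sigma<\infty$. For $0<\alpha\le0.105$,
$$
P\Big\{\sup_t\|X(t)\|^2>c_\alpha\,\tr\,\Sigma\Big\}\le\alpha ,
$$
and no constant smaller than $c_\alpha$ has this property for every $\Sigma$.
\end{corollary}

The corollary follows by expanding $X(t)$ in the eigenvectors of $\Sigma$. Operators of rank one give the last assertion. The product covariance $R(t,t')\Sigma$ arises whenever standardized linear contrasts are formed from independent and identically distributed error curves. Examples include trimmed standardized CUSUM statistics, scan statistics, and the contrasts of Tukey and Dunnett. In each case, only the total variance $\tr\,\Sigma$ is needed to use the scalar table.

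\subsection{Processes with unequal variances}

\begin{theorem}\label{th2}
There is an absolute constant $\alpha_0>0$ such that (\ref{main}) holds for every centered Gaussian process $G$ and every $\mu$, whenever its right side is at most $\alpha_0$.
\end{theorem}

\begin{remark}
The content of Theorem~\ref{th2} is that one level serves all processes and all weights, with no multiplicative loss. Our proof gives $\alpha_0=\bar\Phi(648)$, which has no practical value. We make no claim for unequal variances at conventional levels.
\end{remark}

\section{Subgroup testing}\label{sec3}

\subsection{Supremum score statistic}

Fix $\tau\in(0,1)$ and consider $H_0:{\bm\theta}\equiv0$ in model (\ref{model}). The curves are observed at $s_1,\ldots,s_m$. Let $\hat\bbeta(s_j)$ be the ordinary $\tau$-th regression quantile of $y_i(s_j)$ on $\bx_i$, and set
$$
S_j(\bpsi)=\frac1{\sqrt{n\tau(1-\tau)}}\sum_{i=1}^n\tbx_iI(\bz_i^T\bpsi\ge0)\big[I\{y_i(s_j)\le\bx_i^T\hat\bbeta(s_j)\}-\tau\big].
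$$
With $\bv=(\bx,\bz)$, define
$$
\phi_\bpsi(\bv)=\tbx I(\bz^T\bpsi\ge0)-\E\{\tbx\bx^TI(\bz^T\bpsi\ge0)\}\{\E(\bx\bx^T)\}^{-1}\bx,
\qquad V(\bpsi)=\E(\phi_\bpsi\phi_\bpsi^T).
$$
Let $\hat V(\bpsi)$ be the sample version of $V(\bpsi)$. For a set $\Psi$ of candidate planes, the test statistic is
$$
T_n=\sup_{\bpsi\in\Psi}\lambda_{\max}\Big\{\hat V(\bpsi)^{-1}\frac1m\sum_{j=1}^mS_j(\bpsi)S_j(\bpsi)^T\Big\}.
$$
For $m=1$ this is the usual supremum score statistic. For $d=1$ it is the supremum of the standardized squared score averaged along the curve. Each sign has variance $\tau(1-\tau)$, so the total variance is known here.

\subsection{Limiting distribution of the test statistic}

\begin{assumption}\label{as}
\begin{enumerate}[(i)]
\item The $\bv_i$ are independent with a fixed common law, $\bx$ is bounded, and $\E(\bx\bx^T)$ is nonsingular. The set $\Psi$ is countable and $\inf_{\bpsi\in\Psi}\lambda_{\min}\{V(\bpsi)\}>0$.
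\item The error curves $e_i(s)=y_i(s)-\bx_i^T\bbeta(s)$ are independent and identically distributed, and are independent of the covariates. For a fixed constant $K$, each $e_i(s_j)$ has $\tau$-th quantile zero and a $K$-Lipschitz density $f_j$ with $f_j(0)\ge1/K$.
\end{enumerate}
\end{assumption}

The eigenvalue condition in (i) is the usual trimming condition, which excludes nearly empty subgroups. Condition (ii) includes $H_0$. It places no restriction on $m$ or on the dependence between grid points. Let $\mathcal P$ be the collection of all grids and error laws that satisfy (ii). Statements that are uniform over $\mathcal P$ allow $m$ to grow with $n$ at any rate.

Let $\mathcal F$ consist of the functions $u^TV(\bpsi)^{-1/2}\phi_\bpsi$, where $\bpsi\in\Psi$ and $u$ ranges over a countable dense subset of the unit sphere. In this section $G$ is the centered Gaussian process on $\mathcal F$ with covariance $\E\{g(\bv)g'(\bv)\}$, $g,g'\in\mathcal F$. It has unit variances and depends only on the law of the covariates. Put
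$$
r_{ij}=\frac{I\{e_i(s_j)\le0\}-\tau}{\sqrt{\tau(1-\tau)}},
$$
and let $\mu$ be the eigenvalues of the matrix $(m^{-1}\E\,r_{ij}r_{ij'})_{j,j'}$. They sum to one.

\begin{theorem}\label{th3}
Under Assumption~\ref{as}, the bounded Lipschitz distance between the laws of $T_n^{1/2}$ and $M_\mu^{1/2}$ tends to zero, uniformly over $\mathcal P$.
\end{theorem}

\subsection{Calculation of the critical value}

We use the resampling scheme of Guan et al.\ (2025, Algorithm 2). Draw independent weights $\omega_i$ that equal $2(1-\tau)$ with probability $1-\tau$ and $-2\tau$ with probability $\tau$. Set
$$
y_i^*(s_j)=\bx_i^T\hat\bbeta(s_j)+\omega_i\,|y_i(s_j)-\bx_i^T\hat\bbeta(s_j)| .
$$
Refit the null model and recompute the statistic to obtain $T_n^*$. Let $c_\alpha^*$ be the upper $\alpha$ quantile of $T_n^*$ given the data.

\begin{theorem}\label{th4}
Suppose that Assumption~\ref{as} holds. For every $\alpha\in(0,1)$, $c_\alpha^*\to c_\alpha$ in probability, uniformly over $\mathcal P$. If $\alpha\le0.105$, then
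$$
\lim_{n\to\infty}\ \sup_{\mathcal P}\ P(T_n>c_\alpha^*)=\alpha .
$$
The same limit holds if $c_\alpha^*$ is replaced by $c_\alpha$, or by any uniformly consistent estimator of it.
\end{theorem}

\begin{remark}
The bootstrap converges to the scalar law whatever $\mu$ may be, so it is not consistent for $T_n$ in general. Its validity comes from Theorem~\ref{th1}, and the price is conservativeness. At the 5\% level, Theorem~\ref{th1}(b) bounds the limiting size by $0.034$ when $\mu=(1/2,1/2)$. If the errors at different grid points are independent and $m\to\infty$, the size tends to zero.
\end{remark}

\section{Conclusion}\label{sec4}

For standardized supremum tests with a product covariance, perfect dependence along the curve is the least favorable case at all levels up to $0.105$. Such tests can therefore be calibrated as if the response were scalar.

Three questions remain open. The first is the best level in (\ref{main}). Our proof applies the half-space isoperimetric inequality to a symmetric set. A slab inequality, which Barchiesi and Julin (2020) proved for sets of measure close to one, is the natural tool for approaching the constant in (\ref{SB}). The second is whether Theorem~\ref{th2} holds at the 5\% level. The third is whether the within-curve dependence may vary with the covariates. We also note that our results concern supremum statistics and do not cover the averaged statistic of Guan et al.\ (2025).

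\appendix
\section{Proofs of Theorems \ref{th1} and \ref{th2}}

The event $\{M_\mu>x\}$ is the increasing union of the corresponding events for finite subsets of $\cT$ and finite truncations of $\mu$. Restricting $\cT$ preserves an upper bound on the scalar exceedance probability, and truncating $\mu$ decreases $Q_\mu$. We may therefore assume that $\cT$ is finite and that
$$
\Sigma=\mathrm{diag}(\mu_1,\ldots,\mu_k),\qquad\mu_1\ge\cdots\ge\mu_k>0,\qquad\tr\,\Sigma\le1 .
$$
Throughout, $Z$ is standard normal and $A$ is a standard Gaussian vector in $\mathbb R^k$.

We use the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978) in the following form. Let $G$ have unit variances and let $D=\max_t\{G(t)-w_t\}$, which is a $1$-Lipschitz function of a standard Gaussian vector. If $P(D>0)\le\bar\Phi(\zeta)$, then $P(D>\delta)\le\bar\Phi(\zeta+\delta)$ for all $\delta\ge0$. Consequently,
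\begin{equation}\label{iso}
\E F(D)\le\E F(Z-\zeta)
\end{equation}
for every nondecreasing $F$ that vanishes on $(-\infty,0]$.

\subsection{Normal coordinates}

Let $E_w=\{a\in\mathbb R^k:a^T\Sigma a\le w^2\}$. For $b\in\partial E_w$, put
$$
\nu=\frac{\Sigma b}{|\Sigma b|},\qquad h=\frac w{|\Sigma b|},\qquad\xi=b-wh\nu=(I-h^2\Sigma)b .
$$
Then $\nu$ is the outer unit normal, $b^T\nu=wh$, $\xi\perp\nu$, and $h^2=\nu^T\Sigma^{-1}\nu\ge1/\mu_1\ge1$. Let $\kappa_1,\ldots,\kappa_{k-1}\ge0$ be the principal curvatures at $b$. Their sum is the divergence of $\Sigma b/|\Sigma b|$, so
\begin{equation}\label{H}
H:=\sum_i\kappa_i=\frac hw(\tr\,\Sigma-\nu^T\Sigma\nu)\le\frac{h-1/h}w .
\end{equation}
The last step uses $(\nu^T\Sigma\nu)(\nu^T\Sigma^{-1}\nu)\ge1$. For $\delta\ge0$, the function $\mathcal J(\delta)=\prod_i(1+\delta\kappa_i)$ satisfies
$$
\mathcal J(\delta)\le e^{H\delta},\qquad0\le\mathcal J'(\delta)\le He^{H\delta}.
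$$

Every $a\notin E_w$ can be written uniquely as $b+\delta\nu$ with $\delta>0$. Define $Y_w(a)=a^T\nu=wh+\delta$. In these coordinates, which are familiar from tube formulas (Taylor, 2006), the standard Gaussian measure is
$$
\varphi(wh+\delta)\,\mathcal J(\delta)\,d\delta\,L_w(db),\qquad L_w(db)=(2\pi)^{-(k-1)/2}e^{-|\xi|^2/2}\,dS(b),
$$
where $S$ is surface measure. Set
$$
\Lambda_w(y)=\int_{\partial E_w}I(wh<y)\,\mathcal J(y-wh)\,L_w(db).
$$
This function is nondecreasing and vanishes for $y\le w/\sqrt{\mu_1}$. For every measurable $F\ge0$,
\begin{equation}\label{tube}
\E\{F(Y_w(A));A\notin E_w\}=\int F(y)\Lambda_w(y)\varphi(y)\,dy .
\end{equation}

\subsection{Reduction to the scalar process}

The next lemma conditions on the index at which a maximum is attained, a device also used to study the density of a Gaussian maximum (Chernozhukov et al., 2015). We define that index through the Euclidean distance from the ellipsoid. This choice is what produces the monotone function $\Lambda_w$.

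\begin{lemma}\label{lem1}
Let $G$ have unit variances and put $A_t=(G_1(t),\ldots,G_k(t))^T$. Let $w_t>0$ be such that no two of the variables $G(t)/w_t$ coincide almost surely, and let $\hat t$ be their almost surely unique maximizer. Then
$$
P(A_t\notin E_{w_t}\text{ for some }t)\le\E\Lambda_{w_{\hat t}}(G(\hat t)).
$$
If the family $\{G(t)/w_t\}$ is closed under change of sign, the right side may be halved.
\end{lemma}

\begin{proof}
Call $t$ a leader if $\mathrm{dist}(A_t/w_t,E_1)$ is positive and maximal over $\cT$. On the event in question there is at least one leader. In the symmetric case there are at least two.

Suppose that $t$ is a leader, and write $A_t=b+\delta\nu$ with $b\in\partial E_{w_t}$. The maximal distance is $\delta/w_t$, and $E_1\subset\{a:a^T\nu\le h\}$. Hence
\begin{equation}\label{lead}
\frac{A_{t'}^T\nu}{w_{t'}}\le h+\frac\delta{w_t}=\frac{Y_{w_t}(A_t)}{w_t}\qquad\text{for all }t'.
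\end{equation}

Let $R$ be the covariance function of $G$. The residuals $A_{t'}-R(t,t')A_t$, $t'\in\cT$, are independent of $A_t$. Their projection on any fixed unit vector has the law of $\{G(t')-R(t,t')G(t)\}_{t'}$. The vector $\nu$ is a function of $A_t$. Therefore, given $A_t$, the process $(A_{t'}^T\nu)_{t'}$ has the conditional law of $G$ given $G(t)=Y_{w_t}(A_t)$.

Put $\pi_t(y)=P\{\hat t=t\mid G(t)=y\}$. By (\ref{lead}) and (\ref{tube}),
\begin{align*}
P(t\text{ is a leader})&\le\E\{\pi_t(Y_{w_t}(A));A\notin E_{w_t}\}\\
&=\int\pi_t(y)\Lambda_{w_t}(y)\varphi(y)\,dy=\E\{\Lambda_{w_t}(G(t));\hat t=t\}.
\end{align*}
Summing over $t$ bounds the expected number of leaders, which proves both claims.
\end{proof}

\subsection{A monotonicity lemma}

\begin{lemma}\label{lem2}
If $\zeta\ge5/4$, then $J(c)=\E\Lambda_{\zeta+c}(Z+c)$ is nonincreasing on $[0,\infty)$, and $J(0)=P(Q_\mu>\zeta^2)$.
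\end{lemma}

\begin{proof}
By (\ref{tube}),
$$
J(c)=\E\big[\exp\{cY_{\zeta+c}(A)-c^2/2\};A\notin E_{\zeta+c}\big].
$$
This gives the value of $J(0)$. Since $0\le Y_w(a)\le|a|$, dominated convergence shows that $J$ is continuous.

\emph{Step 1: $Y_w(a)$ is nonincreasing in $w$ as long as $a\notin E_w$.}
The point of $E_w$ nearest to $a$ is $(I+\lambda\Sigma)^{-1}a$, where $\lambda>0$ decreases as $w$ increases. The normal at that point is proportional to $(\lambda I+\Sigma^{-1})^{-1}a$. Put $B_i=\sum_la_l^2(\lambda+1/\mu_l)^{-i}$. Then $Y_w(a)=B_1/\sqrt{B_2}$ and $\partial_\lambda B_i=-iB_{i+1}$. By the Cauchy--Schwarz inequality,
$$
\partial_\lambda\log Y_w(a)=B_3/B_2-B_2/B_1\ge0 .
$$

\emph{Step 2: a bound on the derivative.}
Fix $c\ge0$ and let $w=\zeta+c$. For $c'\ge c$, Step 1 gives
$$
J(c')\le\tilde J(c'):=\E\big[\exp\{c'Y_w(A)-c'^2/2\};A\notin E_{\zeta+c'}\big],
$$
with equality at $c'=c$. As $w$ increases, $\partial E_w$ moves with normal velocity $b^T\nu/w=h$. The right derivative of $\tilde J$ at $c$ is therefore
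$$
\int\Big\{\int_0^\infty(wh+\delta-c)\,\varphi(wh+\delta-c)\,\mathcal J(\delta)\,d\delta-h\,\varphi(wh-c)\Big\}L_w(db).
$$
After integration by parts, the inner integral equals
$$
\varphi(wh-c)+\int_0^\infty\varphi(wh+\delta-c)\,\mathcal J'(\delta)\,d\delta .
$$
Let $\mathcal M(x)=\bar\Phi(x)/\varphi(x)=\int_0^\infty e^{-x\delta-\delta^2/2}d\delta$, which is a decreasing function. Since $\mathcal J'(\delta)\le He^{H\delta}$, the derivative is at most
\begin{equation}\label{der}
\int\varphi(wh-c)\big\{H\mathcal M(wh-c-H)-(h-1)\big\}L_w(db).
\end{equation}

\emph{Step 3: the integrand of (\ref{der}) is nonpositive.}
By (\ref{H}) and $w\ge\zeta\ge5/4$,
$$
H\le\frac{h-1/h}\zeta\le\frac85(h-1).
$$
Also $wh-c\ge\zeta h$, because $h\ge1$. The arithmetic--geometric mean inequality gives
$$
wh-c-H\ge\Big(\zeta-\frac1\zeta\Big)h+\frac1{\zeta h}\ge2\sqrt{1-\zeta^{-2}}\ge\frac65 .
$$
Finally, $\mathcal M(6/5)<0.1151/0.1941<3/5$. Hence $H\mathcal M(wh-c-H)\le\frac{24}{25}(h-1)$.

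Thus $J$ is continuous and its upper right Dini derivative is nonpositive everywhere. It is therefore nonincreasing.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

For (a), remove repeated variables from $\cT$. The hypothesis implies $\bar\Phi(w)\le\bar\Phi(\zeta)$, so $c=w-\zeta\ge0$. Apply Lemma~\ref{lem1} with $w_t=w$, then (\ref{iso}) with $F=\Lambda_w(w+\cdot)$, and then Lemma~\ref{lem2}:
$$
P(M_\mu>w^2)\le\E\Lambda_w\big(\max_tG(t)\big)\le\E\Lambda_w(Z+c)=J(c)\le P(Q_\mu>\zeta^2).
$$

For (b), adjoin the variables $-G(t)$ and remove repetitions. This leaves $M_\mu$ unchanged and turns $\max_tG(t)$ into $\max_t|G(t)|$. The same chain of inequalities now carries the factor $1/2$ from Lemma~\ref{lem1}. Since $P(Z^2>\zeta^2)\le2\bar\Phi(5/4)<0.215$, inequality (\ref{SB}) gives $\frac12P(Q_\mu>\zeta^2)\le\bar\Phi(\zeta)$.

To obtain (\ref{main}), take $w=\sqrt x$ and choose $\zeta$ so that $\bar\Phi(\zeta)$ equals its right side. \qed

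\subsection{Proof of Theorem \ref{th2}}

Suppose that $P\{\max_tG(t)^2>x\}\le\bar\Phi(\zeta)$ with $\zeta\ge648$. It suffices to show that $P(M_\mu>x)\le\bar\Phi(\zeta)$.

Discard variables of variance zero, adjoin negatives, and remove repetitions. Standardize each variable and give it the threshold $w_t=\{x/\mathrm{Var}\,G(t)\}^{1/2}$. Then $w_t\ge\zeta$. From now on, $G$ denotes the standardized process. Scaling $\mu$ up, we may assume that $\tr\,\Sigma=1$. Put $\epsilon=1-\mu_1$. The case $\epsilon=0$ is trivial, so let $\epsilon>0$.

We claim that for all $w\ge\zeta$ and all $\delta\in\mathbb R$,
\begin{equation}\label{env}
\tfrac12\Lambda_w(w+\delta)\le F(\delta):=I(\delta>\zeta\epsilon/2)\,\big(1+23\,\epsilon\,e^{\delta+\delta^2/4}\big).
\end{equation}
Write $y=w+\delta=rw$. Since $h\ge\mu_1^{-1/2}\ge1+\epsilon/2$, the left side vanishes unless $r>1+\epsilon/2$. Assume this inequality. It gives $\delta>\zeta\epsilon/2$, and we also have $r^4\le e^{4\delta/w}\le e^\delta$.

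\emph{Case 1: $\epsilon r^4\le1/2$.}
On $\{h<r\}$,
$$
1-\nu_1^2\le\epsilon\sum_{l\ge2}\nu_l^2/\mu_l\le\epsilon r^2 .
$$
The equality in (\ref{H}) then gives $H\le r(1-\mu_1\nu_1^2)/w\le2\epsilon r^3/w$, so $\mathcal J(y-wh)\le e^{2\epsilon r^4}$. The set $\{h<r\}$ consists of two graphs over $(b_2,\ldots,b_k)$. On them,
$$
dS=\frac{db_2\cdots db_k}{|\nu_1|},\qquad|\xi|^2\ge\sum_{l\ge2}(1-r^2\mu_l)^2b_l^2 .
$$
Integrating, and using $\prod_{l\ge2}(1-r^2\mu_l)\ge1-\epsilon r^2\ge e^{-2\epsilon r^2}$, we obtain
$$
\tfrac12\Lambda_w(y)\le e^{2\epsilon r^4}(1-\epsilon r^2)^{-3/2}\le e^{5\epsilon r^4}\le1+23\,\epsilon r^4 .
$$

\emph{Case 2: $\epsilon r^4>1/2$.}
Since $\epsilon<2(r-1)$, we have $(r-1)r^4>1/4$. Hence $r>9/8$, and so $r\le9(r-1)=9\delta/w$.

Consider the points outside $E_w$ whose normal coordinates satisfy $h<r$ and $Y_w>y$. Because $\mathcal J$ is nondecreasing, their Gaussian measure is at least $\bar\Phi(y)\Lambda_w(y)$. At each such point $a$,
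$$
U(a):=\sup\{a^T\nu:|\nu|=1,\ \nu^T\Sigma^{-1}\nu\le r^2\}>y .
$$
The function $U$ is $1$-Lipschitz, and $\E U(A)\le r\,\E|\Sigma^{1/2}A|\le r$. (If the set defining $U$ is empty, then $\Lambda_w(y)=0$.) Gaussian concentration gives $\bar\Phi(y)\Lambda_w(y)\le e^{-(y-r)^2/2}$. Since $\bar\Phi(y)\ge\varphi(y)/(2y)$,
$$
\tfrac12\Lambda_w(y)\le\sqrt{2\pi}\,y\,e^{yr}\le e^{2r^2w}\le e^{162\delta^2/w}\le e^{\delta^2/4}\le2\epsilon r^4e^{\delta^2/4}.
$$
This completes the proof of (\ref{env}).

The function $F$ is nondecreasing, and $G(\hat t)-w_{\hat t}\le D$. Lemma~\ref{lem1}, (\ref{env}) and (\ref{iso}) therefore give
\begin{align*}
P(M_\mu>x)\le\E F(Z-\zeta)
&\le\bar\Phi(\zeta)e^{-\zeta^2\epsilon/2}+23\,\epsilon\,\varphi(\zeta)\int_{\zeta\epsilon/2}^\infty e^{-(\zeta-1)\delta}\,d\delta\\
&\le\bar\Phi(\zeta)\,(1+46\epsilon)\,e^{-\zeta(\zeta-1)\epsilon/2}\le\bar\Phi(\zeta),
\end{align*}
where we used $\varphi(\zeta)\le2(\zeta-1)\bar\Phi(\zeta)$. \qed

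\section{Proofs of Theorems \ref{th3} and \ref{th4}}

All constants and limits in this appendix are uniform over $\mathcal P$. Let $S_j^*$ be the bootstrap score, and put $r_i^*=\{I(\omega_i<0)-\tau\}/\sqrt{\tau(1-\tau)}$.

\begin{lemma}\label{lem3}
Under Assumption~\ref{as},
\begin{align*}
\max_j\E\sup_{\bpsi}\Big|S_j(\bpsi)-n^{-1/2}\sum_i\phi_\bpsi(\bv_i)r_{ij}\Big|^2&\to0,\\
\max_j\E\sup_{\bpsi}\Big|S_j^*(\bpsi)-n^{-1/2}\sum_i\phi_\bpsi(\bv_i)r_i^*\Big|^2&\to0 .
\end{align*}
\end{lemma}

\begin{proof}
Fix $j$ and write $e=e(s_j)$. Put $\hat b=\hat\bbeta(s_j)-\bbeta(s_j)$ and $\hat c=\hat\bbeta^*(s_j)-\hat\bbeta(s_j)$, and define
$$
\eta_b=I(e\le\bx^Tb)-\tau,\qquad\eta^*_{b,c}=I(\omega|e-\bx^Tb|\le\bx^Tc)-\tau .
$$
The products of these functions with the coordinates of $\bx$ and $\phi_\bpsi$ form a uniformly bounded class of VC type. Let $\mathbb G_n$ be the empirical process, and let $W_n$ be the supremum of $|\mathbb G_n|$ over this class. For a class with bounded uniform entropy integral and $a\ge2$, the $L^a$ norm of such a supremum is at most a constant times the $L^a$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Hence $\E W_n^4\le C$. Put $\varrho=(1+W_n)/\sqrt n$.

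\emph{Conditional means.}
Let $t=\bx^Tc$. Then
$$
\E(\eta^*_{b,c}\mid\bv)=
\begin{cases}
(1-\tau)\,P\{|e-\bx^Tb|\le t/(2-2\tau)\mid\bv\},&t\ge0,\\
-\tau\,P\{|e-\bx^Tb|<|t|/(2\tau)\mid\bv\},&t<0.
\end{cases}
$$
This is nondecreasing in $t$ and equals $f_j(0)t+O\{|t|(|b|+|t|)\}$. Likewise, $\E(\eta_b\mid\bv)$ is nondecreasing in $\bx^Tb$ and equals $f_j(0)\bx^Tb+O(|b|^2)$. Since $\E(\phi_\bpsi\bx^T)=0$,
\begin{equation}\label{drift}
|\E\phi_\bpsi\eta_b|+|\E\phi_\bpsi\eta^*_{b,c}|\le C\min(|b|^2+|c|^2,1).
\end{equation}
The same expansions bound $b^T\E\bx\eta_b/|b|$ and $c^T\E\bx\eta^*_{b,c}/|c|$ from below near the origin. These quantities are nondecreasing along rays in $b$ and in $c$, respectively. So there is $\delta_0\in(0,1)$ such that
\begin{equation}\label{lower}
|\E\bx\eta_b|\ge\frac{\min(|b|,1)}C\ \text{ for all }b,\qquad
|\E\bx\eta^*_{b,c}|\ge\frac{\min(|c|,1)}C\ \text{ for }|b|\le\delta_0\text{ and all }c.
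\end{equation}

\emph{Rates.}
Almost surely, at most $p$ residuals of the original fit vanish. A vanishing residual of the bootstrap fit requires $e_i=\bx_i^T\hat b\pm\bx_i^T\hat c/\omega_i$. If $2p+1$ of them vanished, the corresponding errors would lie in one of finitely many proper subspaces determined by the $(\bx_i,\omega_i)$. This has probability zero. The subgradient conditions for the two fits thus give
\begin{equation}\label{foc}
\Big|\sum_i\bx_i\eta_{\hat b,i}\Big|+\Big|\sum_i\bx_i\eta^*_{\hat b,\hat c,i}\Big|\le C .
\end{equation}
By (\ref{lower}), $\min(|\hat b|,1)\le C\varrho$. When $|\hat b|\le\delta_0$, it also gives $\min(|\hat c|,1)\le C\varrho$. When $|\hat b|>\delta_0$, we have $\varrho\ge\delta_0/C$, so the second bound still holds with a larger constant.

\emph{Remainders.}
By (\ref{foc}), replacing $\tbx I(\bz^T\bpsi\ge0)$ by $\phi_\bpsi$ changes either score by $O(n^{-1/2})$. Almost surely, $\eta^*_{0,0}=I(\omega<0)-\tau$. By (\ref{drift}), the two remainders in the lemma are therefore bounded by a constant times
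$$
\sqrt n\varrho^2+\sup_\bpsi|\mathbb G_n\phi_\bpsi(\eta_{\hat b}-\eta_0)|+\sup_\bpsi|\mathbb G_n\phi_\bpsi(\eta^*_{\hat b,\hat c}-\eta^*_{0,0})| .
$$
The first term tends to zero in $L^2$.

For $|b|,|c|\le\delta<1$, the functions in the other two terms vanish unless $|e|\le C\delta$. The maximal inequality, with envelope $CI(|e|\le C\delta)$, bounds their contribution on the event $\{|\hat b|,|\hat c|\le\delta\}$ by $C\sqrt\delta$ in $L^2$. The complementary event has probability tending to zero, and there the terms are at most $CW_n$, which is bounded in $L^4$. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
For $g\in\mathcal F$, let $X_n(g)\in\mathbb R^m$ have coordinates $(nm)^{-1/2}\sum_ig(\bv_i)r_{ij}$. By the uniform law of large numbers, $\hat V\to V$ uniformly on $\Psi$. Averaging Lemma~\ref{lem3} over $j$ then gives
$$
T_n^{1/2}=\{1+o_P(1)\}\sup_g|X_n(g)|+o_P(1).
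$$

The scalar processes $n^{-1/2}\sum_ig(\bv_i)r_{ij}$ have the same law for every $j$ and every member of $\mathcal P$. They are indexed by a bounded class of VC type, so they are asymptotically equicontinuous in $L^2$. Bounding the supremum of an average by the average of the suprema, we obtain
$$
\lim_{\delta\to0}\limsup_{n\to\infty}\ \sup_{\mathcal P}\ \E\sup_{\|g-g'\|_2\le\delta}|X_n(g)-X_n(g')|^2=0 .
$$
The same bound holds for the Gaussian process $X(g)=(\sqrt{\mu_l}\,G_l(g))_l$. It therefore suffices to compare the two suprema on a finite net $g_1,\ldots,g_N$.

The vector $(X_n(g_1),\ldots,X_n(g_N))$ is a normalized sum of independent centered vectors whose norms are bounded uniformly in $m$. The errors are independent of the covariates. So, after a common rotation of $\mathbb R^m$, its covariance is that of $(X(g_1),\ldots,X(g_N))$.

For smooth, compactly supported $\chi$, the map $(u_1,\ldots,u_N)\mapsto\chi(|u_1|^2,\ldots,|u_N|^2)$ has a third derivative whose operator norm is bounded uniformly in $m$. Lindeberg's replacement argument shows that its expectations under the two laws differ by $O(n^{-1/2})$. All the squared norms have mean one, so their laws are tight. Hence the joint laws of the norms merge in bounded Lipschitz distance, uniformly over $\mathcal P$.
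\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
By Lemma~\ref{lem3}, the leading term of $S_j^*$ does not depend on $j$. Hence
$$
(T_n^*)^{1/2}=\sup_g\Big|n^{-1/2}\sum_ig(\bv_i)r_i^*\Big|+o_P(1).
$$
The process on the right has the same unconditional law as the scalar processes above, so it can be reduced to a finite net. On a net, its conditional law converges to that of $G$, by the Lindeberg central limit theorem and the law of large numbers for $n^{-1}\sum_ig(\bv_i)g'(\bv_i)$. Markov's inequality transfers the unconditional error bounds to conditional ones. The conditional law of $T_n^*$ thus converges in probability to that of $\sup_gG(g)^2$.

This limit has no atoms, because $G$ has unit variances and a finite supremum (Chernozhukov et al., 2014). By the isoperimetric inequality, its distribution function is strictly increasing wherever it lies in $(0,1)$. Therefore $c_\alpha^*\to c_\alpha$ in probability.

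Now let $\alpha\le0.105$. For small $\delta>0$, we have $P\{\sup_gG(g)^2>c_\alpha-\delta\}\le\bar\Phi(5/4)$. Theorems~\ref{th3} and~\ref{th1}(b) give
$$
\limsup_{n\to\infty}\sup_{\mathcal P}P(T_n>c_\alpha^*)\le\sup_\mu P(M_\mu>c_\alpha-\delta)\le P\Big\{\sup_gG(g)^2>c_\alpha-\delta\Big\}.
$$
The right side tends to $\alpha$ as $\delta\to0$. For $m=1$, we have $\mu=(1)$ and the rejection probability tends to $\alpha$. This gives the matching lower bound. Only the uniform consistency of $c_\alpha^*$ was used, which proves the last assertion.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. \emph{Econometrica} 61, 821--856.

Aue, A., Rice, G. and S\"onmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. \emph{J. R. Stat. Soc. B} 80, 509--529.

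Bakirov, N. K. (1995). Comparison theorems for distribution functions of quadratic forms of Gaussian vectors. \emph{Theory Probab. Appl.} 40, 340--348.

Barchiesi, M. and Julin, V. (2020). Symmetry of minimizers of a Gaussian isoperimetric problem. \emph{Probab. Theory Related Fields} 177, 217--256.

Bock, M. E., Diaconis, P., Huffer, F. W. and Perlman, M. D. (1987). Inequalities for linear combinations of gamma random variables. \emph{Canad. J. Statist.} 15, 387--395.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.

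Davies, R. B. (1987). Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika} 74, 33--43.

Fan, A., Song, R. and Lu, W. (2017). Change-plane analysis for subgroup detection and sample size calculation. \emph{J. Amer. Statist. Assoc.} 112, 769--778.

Feng, X., He, X. and Hu, J. (2011). Wild bootstrap for quantile regression. \emph{Biometrika} 98, 995--999.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 265--289.

Guan, X., Li, Y., Liu, X. and You, J. (2025). Change-plane analysis in functional response quantile regression. arXiv:2503.07332.

Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.

Hansen, B. E. (1996). Inference when a nuisance parameter is not identified under the null hypothesis. \emph{Econometrica} 64, 413--430.

Huang, Y., Cho, J. and Fong, Y. (2021). Threshold-based subgroup testing in logistic regression models in two-phase sampling designs. \emph{J. R. Stat. Soc. C} 70, 291--311.

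Liu, X., Huang, J., Zhou, Y., Zhang, F. and Ren, P. (2024). Efficient subgroup testing in change-plane models. arXiv:2408.00602.

Piterbarg, V. I. (1994). High excursions for nonstationary generalized chi-square processes. \emph{Stochastic Process. Appl.} 53, 307--337.

Roosta-Khorasani, F. and Sz\'ekely, G. J. (2015). Schur properties of convolutions of gamma random variables. \emph{Metrika} 78, 997--1014.

Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.} 9, 9--18.

Sz\'ekely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126, 184--202.

Sz\'ekely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.

Taylor, J. E. (2006). A Gaussian kinematic formula. \emph{Ann. Probab.} 34, 122--158.

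van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup
\end{document}
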